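# Near-Optimal Generalized Task Assignment with Near-Linear Communication for Robots with Independent Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the multi-robot generalized assignment problem (MR-GAP), each of $n_r$ robots privately knows its budget and its payoff and resource consumption for each of $n_t$ tasks. The knapsack auction of Luo, Chakraborty and Sycara guarantees half of the optimal payoff, and pooling all data takes $\Theta(n_rn_t)$ numbers. We show that if the robots' data are drawn independently from known distributions, an auction with $O(\log(n_t/\varepsilon))$ rounds obtains a $1-\varepsilon$ fraction of the expected optimum using $n_t\cdot\mathrm{poly}(\log(n_rn_t)/\varepsilon)$ bids in expectation. Payoffs, consumptions and the number of tasks per robot are unrestricted, and the data of one robot may be correlated arbitrarily. The result concerns communication: local computation includes conditional sampling and exact integer programming. We also prove that, for a small constant $\varepsilon$, near-linear communication is impossible if the robots are correlated, however many rounds are used, or if they are independent but have only one round.**

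## I. Introduction

A robot team that divides up its own work has to do so from scattered information. Only the robot itself knows its remaining energy, what each task would cost it, and how well it would perform that task. MR-GAP asks for an assignment of maximum total payoff that respects every robot's budget.

Luo, Chakraborty and Sycara [1] gave an auction for MR-GAP in which robots repeatedly solve knapsack problems against task prices. With exact knapsack solutions its equilibria earn at least half of the optimum, and this bound is tight. In its distributed form, every robot floods a vector of $n_t$ prices in every iteration.

Two different obstacles could keep a distributed algorithm from the optimum. One is computation, since the problem is APX-hard [6], but a central planner faces this too. The other is the cost of moving information, which is specific to decentralization. This paper isolates the second obstacle. Can a team do essentially as well as a fully informed planner while transmitting little more than the size of the assignment?

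We prove that it can when the robots' data are independent with known distributions (Theorem 1). A polylogarithmic average number of bids per task, sent in logarithmically many rounds, gives a $1-\varepsilon$ fraction of the expected optimum. For fixed $\varepsilon$, the same auction can instead use $O(k)$ rounds and $n_t^{1+O(1/k)}$ bids, up to logarithmic factors. The bounds do not depend on the supports of the distributions, which may be exponentially large. Local computation is not polynomial, and the exponents in our bounds are large.

Both independence and interaction are needed. With $\bar n=n_r+n_t$ and a small constant $\varepsilon$, correlated robots require $\bar n^{1+\Omega(1/\log\log\bar n)}$ bits with any number of rounds (Theorem 2). So do independent robots with one round (Theorem 3).

The auction rests on three ideas.

1. Someone who knew all data could tell the robots where to bid through a hint that involves a small sample of robots and much less than one further bit per working robot.
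2. For independent robots, so short a hint can be computed on a *simulated* team and then used on the real one. The loss is proportional to the largest payoff of a bundle that is still private.
3. Robots therefore bid in decreasing order of bundle payoff, and each simulation is conditioned on the bids already made.

## II. Related Work

Centralized polynomial-time algorithms for generalized assignment obtain fractions $1/2$ [2], $1/2-\varepsilon$ by a single pass over the robots [3], $1-1/e-\varepsilon$ [4], and slightly more than $1-1/e$ [5]. Exceeding $10/11$ is NP-hard [6]. The configuration linear program has a constant integrality gap [5], so solving it by prices and comparing a rounded solution with its value cannot prove a guarantee near 1. Distributed branch-and-price [7] reaches the optimum in finite time. We know of no earlier near-optimal guarantee for unrestricted MR-GAP with near-linear communication.

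Dobzinski, Nisan and Oren [8] studied the need for interaction in allocation problems with worst-case inputs. Closest to our model is the work of Ahmadian, Cohen and Roghani [9], [10], where independent requests each report a few edges and a coordinator computes a near-optimal matching. Sparse subgraphs also preserve matchings under independent edge failures [11], [12]. Dughmi, Kalayci and Liu [13] sparsify generalized assignment when all payoffs and sizes are known and items are active at random. They choose which items to query. In our problem the entire knapsack instance of a robot is private, and one robot can affect a constant fraction of the tasks. Theorem 3 shows that the one-round approach used for matching then fails.

Several of our tools are known. Doubling the weights of violated constraints is due to Clarkson [14], and Assadi [15] applied it to matchings through vertex covers of sampled graphs. Pruning by a random sample follows [16], and conditioning on a few random variables is familiar from correlation rounding [17]. Lemma 2(a) is Marton's coupling [18]. The lower bounds use Ruzsa–Szemerédi graphs, as Goel, Kapralov and Khanna [19] did for one-way matching protocols, and a variable gadget in the style of [6].

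## III. Problem Formulation

Robot $i$ has a private *type* $X_i=(N_i,(a_{ij},w_{ij})_{j\le n_t})$ of nonnegative numbers: a budget, payoffs and consumptions. For a profile $X=(X_1,\dots,X_{n_r})$, let

$$\mathrm{OPT}(X)=\max\Big\{\sum_i\sum_{j\in J_i}a_{ij}\ :\ J_i\text{ pairwise disjoint},\ \sum_{j\in J_i}w_{ij}\le N_i\ \ \forall i\Big\}.$$

The profile has a known, finitely supported distribution. Except in Theorem 2, the types are independent, though not necessarily identically distributed. Write $V=\mathbb E\,\mathrm{OPT}(X)$ and assume $V>0$.

A *protocol* runs in rounds and may use shared random bits. In each round all robots simultaneously write to a shared memory. The output is a feasible assignment determined by the memory and the random bits. A *bid* is a record $(i,j,a_{ij},w_{ij},N_i)$. When counting bits, we require each robot to write a nonempty self-delimiting string in each round.

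## IV. Algorithm Design and Performance Analysis

We first define a quantity that measures how much payoff survives as robots are restricted to lists of tasks. We then give the auction, bound its loss and its number of bids, and remove the shared memory.

### A. Preliminary Concepts

Fix $\varepsilon\in(0,1/2]$ and $\beta\ge2$, and put $\varphi=\varepsilon/\beta$ and $a_0=\varepsilon V/n_t$. Round each payoff down to the form $a_0(1+\varepsilon)^k$ with integer $k\ge0$, or to zero if it is below $a_0$. The symbol OPT always refers to the original payoffs.

The *levels* are the numbers $u=2V\beta^{-k}\ge a_0$ with integer $k\ge0$. A *step* is a pair $(u,a)$ of a level and a number $a=a_0(1+\varepsilon)^k\le u$. The number of steps is $Q=O(\varepsilon^{-1}\log^2(n_t/\varepsilon))$. Finishing step $(u,a)$ fixes a public rule that gives robot $i$ a list $L_i^{u,a}(x)$ for each possible type $x$. The list contains only tasks of rounded payoff $a$.

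A robot is a *giant* if it can earn more than $2V$ alone.

*Definition 1:* A *labeled bundle* of robot $i$ with type $x$ is a set of tasks of positive rounded payoff that fits its budget, together with a label.

- The label $\infty$ is allowed if the robot is a giant.
- A level $u$ is allowed if the bundle's rounded payoff is at most $u$ and, for every finished step $(u,a)$, its tasks of rounded payoff $a$ lie in $L_i^{u,a}(x)$.

A bundle with a finite label $u$ pays a *fee* $\varphi u$ if it contains a task whose rounded payoff $a$ has $(u,a)$ unfinished. Let $\Phi(X)$ be the maximum of rounded payoff minus fees over assignments of disjoint labeled bundles, one per robot.

A subset of a labeled bundle is a labeled bundle with no larger fee.

*Lemma 1:* Before the first step, $\mathbb E\,\Phi(X)\ge(1-3\varepsilon)V$.

*Proof:* After rounding, an optimal assignment has payoff at least $(\mathrm{OPT}(X)-\varepsilon V)/(1+\varepsilon)$. Discard its tasks of rounded payoff zero. Give a nonempty bundle of rounded payoff $v$ the label $\infty$ if $v>2V$, and otherwise the smallest level $u\ge v$. In the second case $u<\beta v$, so the fee is at most $\varepsilon v$. Finally, $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. ■

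The next lemma will carry solutions and list sizes from a simulated team to the real one. Entropies use natural logarithms.

*Lemma 2:* Let $\mu=\prod_i\mu_i$ and $\nu$ be distributions on a finite product space, with relative entropy $\kappa=\mathrm{KL}(\nu\|\mu)<\infty$.

(a) There is a randomized map from $X'\sim\nu$ to $X\sim\mu$ such that $d_i=\Pr[X_i\ne X_i'\mid X']$ satisfies $\mathbb E\sum_id_i^2\le2\kappa$.

(b) If $m(x)=\sum_im_i(x_i)$ with $0\le m_i\le m_0$, then $\mathbb E_\mu m\le2\,\mathbb E_\nu m+2m_0\kappa$.

*Proof:* (a) Let $\nu_i$ be the law of $X_i'$ given $X'_1,\dots,X'_{i-1}$. Using fresh coins, set $X_i=X_i'$ with probability $\min\{1,\mu_i(X_i')/\nu_i(X_i')\}$. Otherwise draw $X_i$ proportionally to $(\mu_i-\nu_i)_+$. Given the earlier coordinates of both vectors, $X_i$ has law $\mu_i$. Hence $X\sim\mu$, and $d_i=(1-\mu_i(X_i')/\nu_i(X_i'))_+$.

The inequality $(1-z)_+^2\le2(z-1-\ln z)$ gives $\mathbb E\,d_i^2\le2\,\mathbb E\,\mathrm{KL}(\nu_i\|\mu_i)$. Sum over $i$ using the chain rule.

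(b) Since $e^{-z}\le1-z/2$ on $[0,1]$, independence gives $\ln\mathbb E_\mu e^{-m/m_0}\le-\mathbb E_\mu m/(2m_0)$. Apply the variational inequality $\mathbb E_\nu g\le\kappa+\ln\mathbb E_\mu e^g$ to $g=-m/m_0$. ■

We also use a consequence of Jensen's inequality. If $\mathbb E\,e^{G_c}\le1$ for every $c$ in a finite set $\mathcal C$, then

$$\mathbb E\max_{c\in\mathcal C}G_c\le\ln|\mathcal C|.\tag{1}$$

### B. Auction-based Algorithm Design

Let $n=(n_r+1)(n_t+1)$ and $\ell=\lceil\log_2n\rceil$. Set

$$1/\delta=\big\lceil\max\{32,\ \ell,\ 8Q/(\varepsilon\varphi)\}\big\rceil,\qquad R=\delta^{-2},\quad\theta=\delta^7,\quad K=\delta^{-9}.$$

Fix a step $(u,a)$, and let $h=\lfloor u/a\rfloor$ and $h'=\lceil\delta h\rceil$. A task is *eligible* for type $x$ if its rounded payoff is $a$ and it consumes at most a $1/h'$ fraction of the budget. Thus any $h'$ eligible tasks fit together. Order the set $E(x)$ of eligible tasks by increasing consumption, breaking ties by index.

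The hint is a sequence of task sets $\Gamma_1,\Gamma_2,\dots$, to be read as tasks that already attract enough bids. A robot responds by favoring its cheapest other tasks.

*Definition 2:* The *bidding probabilities* of type $x$ start at $\rho_j^1(x)=2^{-\ell}$ for $j\in E(x)$. To obtain $\rho^{s+1}(x)$, take the longest initial segment of

$$\{j\in E(x)\setminus\Gamma_s:\rho_j^s(x)<1\}$$

whose probabilities sum to at most $Kh$, and double these probabilities.

All probabilities are powers of two and stay at most 1. For every type, every hint and every $s\le R$,

$$\sum_j\rho^s_j(x)\le1+RKh\le2\delta^{-11}h.\tag{2}$$

The hint is computed from a simulated profile $X'$ and an assignment attaining $\Phi(X')$. If robot $i$ has label $u$ in that assignment, let $B_i$ be its tasks of rounded payoff $a$. Otherwise let $B_i=\emptyset$. Write $E_i=E(X_i')$, $\rho^s_{ij}=\rho_j^s(X_i')$ and $\rho_i^s(A)=\sum_{j\in A}\rho^s_{ij}$. The following network tests whether listed tasks can replace the sets $B_i$.

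*Definition 3:* Let $U$ be a set of robots, $Y\subseteq U$ a set of *volunteers*, and $L_i\subseteq E_i$ lists. In the *replacement network*, the source feeds the following slots.

- Each $i\in U\setminus Y$ has a slot of capacity 1 for every $k\in B_i\cap E_i$. This slot is joined to the tasks of $L_i$ that come no later than $k$ in $E_i$.
- Each $i\in Y$ has one slot of capacity $h'$, joined to all of $L_i$.

Arcs from slots to tasks have infinite capacity. Task $j$ feeds the sink with capacity $c_j=1$ if $j\in\bigcup_iB_i$, and $c_j=\delta$ otherwise.

The maximum flow equals the minimum of

$$\sum_{i\in U\setminus Y}|(B_i\cap E_i)\setminus T_i|+h'\,|\{i\in Y:T_i\ne E_i\}|+\sum_{j\in C}c_j,\qquad C=\bigcup_{i\in U}(L_i\cap T_i).\tag{3}$$

Here $T_i\in\{\emptyset,E_i\}$ for a volunteer. For any other robot, $T_i$ is empty or an initial segment of $E_i$ ending in a task of $B_i$. Indeed, every such choice defines a cut. Conversely, given a minimum cut, let $T_i$ be the segment corresponding to the last slot of robot $i$ on the source side, if there is one.

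Call a robot *exceptional* if it is a volunteer with $T_i\ne E_i$ or a nonvolunteer with $T_i\ne\emptyset$. Given $Y$, the choice of all $T_i$ is *described* by the pairs $(i,|T_i|)$ of the exceptional robots.

All random choices below use fresh shared bits, and ties are broken by fixed rules. Every robot can therefore run Algorithm 1 without communicating.

---

**Algorithm 1: Training for step $(u,a)$**

1. Draw $X'$ from the distribution of $X$ conditioned on the history so far.
2. Find an assignment attaining $\Phi(X')$, and its sets $B_i$. Let $U_1$ contain all robots.
3. For each stage $s=1,\dots,R$:
   - (a) Put each robot of $U_s$ in $Y_s$ with probability $\delta$. Draw uniform $\xi^s_{ij}\in[0,1]$ for all $i,j$, and set $L_i=\{j\in E_i:\xi^s_{ij}\le\rho^s_{ij}\}$.
   - (b) Find sets $T_i$ minimizing (3) for $U_s$, $Y_s$ and these lists.
   - (c) Put each robot of $U_s$ in $P_s$ with probability $\theta$. Draw uniform $\zeta^s_{ij}\in[0,1]$.
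   - (d) Set $\Gamma_s=\bigcup_{i\in P_s}\{j\in T_i:\zeta^s_{ij}\le\rho^s_{ij}\}$ and $U_{s+1}=U_s\setminus P_s$.
4. Draw $r$ uniformly from $\{1,\dots,R\}$. Set $L_i^{u,a}(x)=\{j\in E(x):\xi_{ij}^r\le\rho^r_j(x)\}$ for $i\in U_r$. All other lists are empty.

---

**Algorithm 2: Auction for robot $i$**

1. In the opening round, bid for every task if robot $i$ is a giant.
2. For each level $u$ in decreasing order:
   - (a) Finish the steps $(u,a)$ one after another by Algorithm 1.
   - (b) In one round, bid for all tasks in $\bigcup_aL_i^{u,a}(X_i)$.
3. Adopt an optimal assignment that uses only robot–task pairs for which bids were made.

---

### C. Performance Analysis

In Lemmas 3 and 4 we fix the step and $X'$. Expectations are over the remaining coins of Algorithm 1. Put

$$M=\mathrm{OPT}(X')/(\varphi u).$$

A bundle with $B_i\neq\emptyset$ pays a fee, so by optimality its rounded payoff is at least $\varphi u$. Hence at most $M$ of the sets $B_i$ are nonempty. Each has at most $h$ tasks.

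*Lemma 3:* In every stage, $|C|\le hM/\delta$, at most $M/\delta$ volunteers are exceptional, and at most $2M/\delta$ robots are exceptional. Moreover,

$$\mathbb E|\Gamma_s\setminus C|\le\delta hM,\qquad\mathbb E\sum_{i\in U_s}\rho_i^s(T_i\setminus\Gamma_s)\le\delta^{-8}hM.\tag{4}$$

*Proof:* Raise all task capacities to 1. An integral flow is then a feasible assignment in which each task earns at least $a$. So the minimum in (3) is at most $\mathrm{OPT}(X')/a=\varphi uM/a\le hM$. The three counting claims follow from (3) and the bound on nonempty sets $B_i$.

There are at most $n^{2M/\delta}$ descriptions with at most $2M/\delta$ pairs. The logarithm of this number is at most $2M/\delta^2$.

Condition on the earlier stages and on $Y_s$. For a fixed description, put $\sigma_j=\sum_{i:j\in T_i}\rho^s_{ij}$. The events $j\notin C$ are independent across tasks and have probabilities at most $e^{-\sigma_j}$. With $z=e^{-\sigma_j/2}$,

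$$\mathbb E\exp\Big(\tfrac{\sigma_j}2\mathbf 1[j\notin C]-(\ln2)\,\mathbf 1[j\in C]\Big)\le z+\frac{1-z^2}2\le1.$$

Multiply over tasks and apply (1) to the family of descriptions. For the description actually chosen,

$$\mathbb E\sum_{j\notin C}\sigma_j\le2\,\mathbb E|C|+4M/\delta^2\le5hM/\delta^2.\tag{5}$$

The coins of line 3(c) are drawn after the cut is chosen. Given the cut, therefore,

$$\Pr[j\in\Gamma_s]\le\theta\sigma_j,\qquad\Pr[j\notin\Gamma_s]\le e^{-\theta\sigma_j}.$$

The first inequality and (5) give $\mathbb E|\Gamma_s\setminus C|\le5\delta^5hM\le\delta hM$. The second gives

$$\mathbb E\sum_{i\in U_s}\rho_i^s(T_i\setminus\Gamma_s)\le\mathbb E\sum_j\sigma_je^{-\theta\sigma_j}\le\frac{5hM}{\delta^2}+\frac{\mathbb E|C|}{e\theta}\le\delta^{-8}hM.\qquad■$$

Call $(i,j)$ *missed* in stage $s$ if $i\in U_s\setminus Y_s$ and $j\in(B_i\cap T_i)\setminus C$. Let $W_s$ be the number of missed pairs. Since the $B_i$ are disjoint, (3) shows that the maximum flow in stage $s$ is at least

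$$\sum_{i\in U_s\setminus Y_s}|B_i\cap E_i|-W_s.\tag{6}$$

*Lemma 4:* (a) $\mathbb E\,W_r\le3\delta hM$. (b) $\mathbb E\sum_{i\in U_r}\rho_i^r(E_i)\le1+5\delta^{-14}hM$.

*Proof:* (a) A missed pair has $j\notin L_i$, so $\rho_{ij}^s<1$. By Definition 2 this probability is doubled unless $j\in\Gamma_s$ or $\rho_i^s(T_i\setminus\Gamma_s)>Kh$.

By (4), the first case accounts for at most $\delta hM$ missed pairs in expectation. The second concerns at most $\delta M$ robots in expectation, and so at most $\delta hM$ pairs.

Each of the at most $hM$ pairs with $j\in B_i$ is doubled at most $\ell$ times. Averaging over the stages gives $\mathbb E\,W_r\le2\delta hM+\ell hM/R\le3\delta hM$.

(b) In stage $s$, the total probability of robot $i$ grows by at most $Kh\,b_i$, where

$$b_i=\min\{1,\ \rho_i^s(E_i\setminus\Gamma_s)/(Kh)\}.$$

A volunteer that is not exceptional has $T_i=E_i$. Lemma 3 therefore gives

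$$\mathbb E\sum_{i\in Y_s}b_i\le M/\delta+\delta M\le2M/\delta.$$

We extend this bound from the volunteers to all of $U_{s+1}$. Let $D_s$ be the part of the cut's description that concerns robots of $P_s$. Condition on the earlier stages, $P_s$, $Y_s\cap P_s$ and $\zeta^s$. Then $D_s$ determines $\Gamma_s$ and all $b_i$, while the robots of $U_{s+1}$ still volunteer independently with probability $\delta$. For each fixed candidate value of $D_s$, the inequality $e^{-b}\le1-b/2$ yields

$$\mathbb E\exp\sum_{i\in U_{s+1}}b_i\big(\delta/2-\mathbf 1[i\in Y_s]\big)\le1.$$

There are at most $n^{2M/\delta}$ candidates, so (1) gives

$$\mathbb E\sum_{i\in U_{s+1}}b_i\le\frac2\delta\Big(\frac{2M}\delta+\frac{2M}{\delta^2}\Big)\le5\delta^{-3}M.$$

The initial probabilities sum to at most 1, and $U_r\subseteq U_{s+1}$ for $s<r$. Multiplying the last bound by $RKh$ proves (b). ■

So far independence has not been used. Each message depends only on its sender's type and on public information. Conditioning on the history therefore restricts each type separately, and the types remain independent.

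*Lemma 5:* Finishing one step decreases $\mathbb E\,\Phi(X)$ by at most $8\delta V/\varphi$. Its lists satisfy

$$\mathbb E\sum_i|L_i^{u,a}(X_i)|\le22\,\delta^{-14}n_t/(\varepsilon\varphi).$$

*Proof:* Condition on the history before the step, including the shared bits already used. Let $\mu$ be the resulting product distribution. The profiles $X$ and $X'$ are independent samples from $\mu$.

*First, we build a solution for the simulated team.* The maximum flow of stage $r$ is a convex combination of integral flows with task capacities 1. Draw one of them according to this combination. It uses task $j$ with probability at most $c_j$. Modify the assignment attaining $\Phi(X')$ as follows.

1. Empty the bundles of the robots outside $U_r$ and of the volunteers $Y_r$.
2. Remove each remaining set $B_i$ from its bundle.
3. Remove every task used by the flow from any bundle that still holds it.
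4. Give each robot the tasks that the flow sends through its slots. Volunteers take label $u$.

A nonvolunteer replaces tasks by no more tasks, of equal rounded payoff and no greater consumption. A volunteer receives at most $h'\le h$ eligible tasks. All inserted tasks are listed. The result is thus an assignment of labeled bundles for $X'$ once the step is finished. No fee increases, and volunteers pay none.

Given $X'$, operation 1 loses at most $(R\theta+\delta)\mathrm{OPT}(X')$ in expectation. Operation 3 concerns only tasks with $c_j=\delta$, so it loses at most $\delta\,\mathrm{OPT}(X')$ in expectation.

Each $B_i$ has at most $h'-1\le\delta h$ ineligible tasks. By (6) and Lemma 4(a), operations 2 and 4 together lose at most $4\delta hMa\le4\delta uM$ in expectation. The total expected loss is at most

$$6\delta\,\mathrm{OPT}(X')/\varphi.\tag{7}$$

*Second, we bound the information in the hint.* Let $\omega$ consist of the coins in lines 3 and 4 of Algorithm 1. It is independent of $X'$ and determines $U_r$. With $D_s$ as in the proof of Lemma 4, put

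$$F=\big(\omega,\ (X_i')_{i\notin U_r},\ D_1,\dots,D_{r-1}\big).$$

By induction on $s$, $F$ determines $\Gamma_1,\dots,\Gamma_{r-1}$, and hence the list rule.

Let $\nu_F$ be the law of $(X'_i)_{i\in U_r}$ given $F$, and let $\kappa_F$ be its relative entropy with respect to $\prod_{i\in U_r}\mu_i$. This product is the law of those types given the first two components of $F$. Hence $\mathbb E\,\kappa_F$ is their conditional mutual information with $D_1,\dots,D_{r-1}$. It is at most the sum of entropies $\sum_{s\le R}H(D_s)$.

The set $D_s$ lies in a universe of fewer than $n$ pairs, and $\mathbb E|D_s|\le2\theta\,\mathbb EM/\delta$. A bit with mean $p$ has entropy at most $p\ln(1/z)+z$ for any $z>0$, by comparison with a bit of mean $z/(1+z)$. Apply this to each membership bit with $z=\theta/n$. Since $\ln(n/\theta)\le2/\delta$,

$$\mathbb E\,\kappa_F\le R\theta\,(4\,\mathbb EM/\delta^2+1)\le\delta^2(\mathbb EM+1).\tag{8}$$

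*Third, we transfer the solution.* Given $F$, apply Lemma 2(a) to the robots of $U_r$, and draw the other types afresh from $\mu$. The new profile has law $\mu$ and is independent of $F$. Its joint law with the list rule is therefore that of the real profile.

Empty every bundle of label at most $u$ whose robot changed type. A bundle with a larger label stays valid and keeps its payoff, because the bids already made determine its tasks' data, their membership in the lists, and the robot's budget. These agree across all types in the support of $\mu$.

A bundle at risk has rounded payoff $v_i\le u$, and

$$v_id_i\le\delta v_i+u\,d_i^2/(4\delta).$$

By Lemma 2(a) and (8), the expected loss in the transfer is at most

$$\delta\,\mathbb E\,\mathrm{OPT}(X')+\delta u(\mathbb EM+1)/2.$$

Add (7) and average over the history. Then $\mathbb E\,\mathrm{OPT}(X')=V$ and $u\,\mathbb EM=V/\varphi$. Since $u\le2V$ and $\varphi\le1/2$, the total is at most $8\delta V/\varphi$.

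*Finally, we count the lists.* Given the history and $F$, apply Lemma 2(b) to $m_i(x)=\sum_j\rho_j^r(x)$ for $i\in U_r$. By (2), Lemma 4(b) and (8), the expected total length of the real lists is at most

$$2+10\delta^{-14}h\,\mathbb EM+4\delta^{-9}h(\mathbb EM+1)\le11\delta^{-14}h(\mathbb EM+1).$$

After averaging over the history, $h(\mathbb EM+1)\le(V/\varphi+2V)/a_0\le2n_t/(\varepsilon\varphi)$. ■

*Theorem 1:* Suppose the robots' types are independent, with known finitely supported distributions. For every $\varepsilon\in(0,1/2]$ and $\beta\ge2$, there is a protocol for MR-GAP that has expected payoff at least $(1-\varepsilon)V$, uses $O(1+\log_\beta(n_t/\varepsilon))$ rounds, and sends

$$n_t\cdot(\beta\,\varepsilon^{-1}\log n)^{O(1)}$$

bids in expectation, where $n=(n_r+1)(n_t+1)$. No bound on local computation is asserted.

*Proof:* Consider Algorithm 2. After the last step, every labeled bundle consists of pairs for which bids were made. The output therefore earns at least $\Phi(X)$. By Lemmas 1 and 5, its expected payoff is at least

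$$(1-3\varepsilon)V-8Q\delta V/\varphi\ge(1-4\varepsilon)V.$$

There are at most $2+\log_\beta(2n_t/\varepsilon)$ rounds.

Let $p_i$ be the probability that robot $i$ is a giant. Independence and Markov's inequality give $\prod_i(1-p_i)\ge\Pr[\mathrm{OPT}\le2V]\ge1/2$, so $\sum_ip_i\le\ln2$. The opening round thus has at most $n_t$ bids in expectation. By Lemma 5, the expected total is at most

$$n_t+22Q\delta^{-14}n_t/(\varepsilon\varphi)\le3\delta^{-15}n_t.$$

Run the algorithm with $\varepsilon/4$ in place of $\varepsilon$. ■

Taking $\beta=2$ gives the bound in the abstract. If the input numbers have polylogarithmic length and $\varepsilon$ is fixed, this is $\bar n\,\mathrm{polylog}\,\bar n$ bits. Taking $\beta=\max\{2,n_t^{1/k}\}$ gives the tradeoff stated in the introduction.

### D. Distributed Implementation

Suppose the robots form a connected network of diameter $\Delta$. They can replace the shared memory by flooding the bids of each round for $\Delta$ hops. Each bid crosses each link at most once in each direction, so the bound of Theorem 1 holds for every link, up to a factor of two. All robots then have the same history and compute the same hints and the same final assignment.

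The shared bits can also be fixed before deployment. The payoff lost and the number of bids are both nonnegative. By Markov's inequality, some choice of the bits keeps each of their expectations within three times its bound.

## V. Communication Lower Bounds

We use the following fact [20], [19]. For a constant $c>0$ and infinitely many $m$, there is a bipartite graph with $m$ vertices per side whose edges split into $t=m^{\Omega(1/\log\log m)}$ induced matchings of equal size at least $cm$.

Let $G$ be the union of $t$ disjoint copies of this graph. It has $N=tm$ vertices per side and induced matchings $\mathcal M_1,\dots,\mathcal M_t$ of size $k\ge cN$. Since $t\le m/c$, we have $t=N^{\Omega(1/\log\log N)}$. A table of $2N$ bits specifies the vertex sets of all these matchings.

### A. Correlated Robots

We need three further results.

- There are binary codes of constant rate and constant relative distance $d>0$ with linear-size encoding circuits [21].
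- For every constant $\gamma>0$, a nondeterministic circuit of size $s$ has a proximity verifier with $s\,\mathrm{polylog}\,s$ random strings that reads $O(1)$ bits of an input and a proof. An input accepted by the circuit has a proof that always passes. An input at relative distance more than $\gamma$ from all accepted inputs fails with probability at least $1/2$ for every proof [22], [23].
- There is a distribution on which deciding disjointness of two subsets of an $s$-element set, with sufficiently small constant error, takes $\Omega(s)$ bits [24].

*Theorem 2:* There is a constant $\varepsilon_0>0$ such that, for infinitely many $\bar n$, some correlated distribution of MR-GAP instances with $O(\log\bar n)$-bit numbers has the following property. Every protocol with expected payoff at least $(1-\varepsilon_0)V$ sends $\bar n^{1+\Omega(1/\log\log\bar n)}$ bits in expectation, whatever its number of rounds.

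*Proof:* Let Enc encode subsets of a $k'$-element set by $k$ bits, with $k'=\Omega(k)$ and distance at least $dk$. Alice has sets $p_1,\dots,p_t$ and Bob has sets $q_1,\dots,q_t$. They must decide whether $p_\tau\cap q_\tau\ne\emptyset$ for some $\tau$. This is disjointness on $tk'$ elements.

*Storing the inputs.* Each player has a copy of $G$. Every right vertex is a task, and every left vertex $v$ gives two *lookup robots* $(v,0)$ and $(v,1)$. Order each matching by its left endpoints. If $vv'$ is the $l$-th edge of $\mathcal M_\tau$, then Alice's robot $(v,\mathrm{Enc}(p_\tau)_l)$ can do task $v'$. Bob's copy is defined in the same way from $q_\tau$.

A vector $z\in\{0,1\}^{6N}$ switches each lookup robot and each right task on or off. Let $g(z)$ be the maximum matching size among those switched on. Then $g\le2N$, and flipping one bit changes $g$ by at most 1.

Call $z$ *valid* if, for some $\tau$ and some intersecting sets $p,q$, it switches on exactly the following:

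- the right endpoints of $\mathcal M_\tau$ in both copies;
- at the $l$-th left endpoint $v$ of $\mathcal M_\tau$, Alice's robot $(v,\mathrm{Enc}(p)_l)$ and Bob's robot $(v,\mathrm{Enc}(q)_l)$.

Because $\mathcal M_\tau$ is induced, such a vector has

$$g(z)=2k-\mathrm{dist}(\mathrm{Enc}\,p,\mathrm{Enc}\,p_\tau)-\mathrm{dist}(\mathrm{Enc}\,q,\mathrm{Enc}\,q_\tau).$$

In a yes-instance some valid vector has $g=2k$. In a no-instance every valid vector has $g\le2k-dk$.

*Enforcing validity.* Validity does not depend on the players' inputs. A nondeterministic circuit of size $N\,\mathrm{polylog}\,N$ checks it by guessing $\tau,p,q$, reading the table, encoding, and scanning $z$.

Take its verifier with $\gamma=dc/12$, and let $S=N\,\mathrm{polylog}\,N$ be the number of random strings. Write each test as $O(1)$ clauses of constant width, each of weight $4N/S$. The total weight is $A=O(N)$. If $z$ is more than $dk/2$ bits from every valid vector, then clauses of weight at least $2N$ fail.

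Let $\Psi$ be the maximum, over $z$ and the proof, of the satisfied weight plus $g(z)$. We have shown that

$$\Psi\ge A+2k\ \text{ in a yes-instance},\qquad\Psi\le A+2k-dk/2\ \text{ in a no-instance}.\tag{9}$$

*Encoding as MR-GAP.* All budgets are 1, and pairs not mentioned do not fit. Each clause is a task whose payoff is its weight. Add a private task for each lookup robot and a twin for each right task. Right tasks, twins and private tasks have payoff 1. A lookup robot spends its whole budget on any one of its tasks.

Each switch or proof bit $y$ has two *literal robots*, $y$ and $\neg y$. A literal robot can do the clauses containing its literal. If $y$ switches a lookup robot, robot $y$ can also do that robot's private task. If $y$ switches a right task, robot $\neg y$ can do that task and robot $y$ can do its twin. These consumptions are positive and small enough for all of a literal robot's tasks to fit together.

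Finally, each bit has a *lock* task, which takes the whole budget of either of its literal robots. Its payoff is the total payoff of the other tasks available to these two robots.

Some optimal assignment assigns every lock. The remaining literal robots define a truth assignment. Payoffs do not depend on the robot, so we may assume that these robots cover all tasks they can do. We may also assume that switched-off lookup robots do their private tasks. Then all private tasks are done, literal robots do one task from each twin pair, and switched-on lookup robots add $g(z)$.

Thus $\mathrm{OPT}=A'+\Psi$ for a public number $A'=O(N)$. Also $\mathrm{OPT}=O(N)$ and $N\le\bar n\le N\,\mathrm{polylog}\,N$.

*Simulation.* Draw the inputs from the hard distribution for disjointness. Bob simulates his lookup robots, and Alice simulates all other robots. They then exchange the payoffs earned, using $O(\log N)$ bits, and answer yes if the total exceeds $A'+A+2k-dk/2$.

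By (9), an error requires a loss of at least $dk/2=\Omega(N)$. By Markov's inequality this has probability $O(\varepsilon_0)$. Stopping at a large constant multiple of the expected communication adds only a small error. For small enough $\varepsilon_0$, the expected communication is therefore $\Omega(tk')=\bar n^{1+\Omega(1/\log\log\bar n)}$. ■

### B. A Single Round

*Theorem 3:* For one-round protocols, the bound of Theorem 2 holds for some distribution with independent types and payoffs in $\{0,1\}$.

*Proof:* Make two tasks $(v',0),(v',1)$ for each right vertex $v'$ of $G$. Each left vertex $v$ is a robot with room for one task. It earns 1 from a private task. For each edge $vv'$, it also earns 1 from task $(v',b_{vv'})$, where the $b_{vv'}$ are independent uniform bits.

One further robot has room for all tasks and has a uniform type $\tau\in\{1,\dots,t\}$. It earns 1 from the private tasks of the robots in $\mathcal M_\tau$, and from both tasks of each right vertex outside $\mathcal M_\tau$. All other payoffs are zero.

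In an optimal assignment the large robot takes everything it values, and each small robot earns 1 elsewhere. Hence $\mathrm{OPT}\le3N$. Since $\mathcal M_\tau$ is induced, a robot $v$ with $vv'\in\mathcal M_\tau$ can earn 1 elsewhere only from $(v',b_{vv'})$. The loss of any assignment is thus at least the number of these $k$ robots that do not receive this task. For small $\varepsilon_0$, its expectation is at most $3\varepsilon_0N\le k/4$.

The messages of the small robots do not depend on $\tau$. From them and the shared bits, one can compute the output for every $\tau$, and so guess all $tk$ edge bits with average error at most $1/4$. By Fano's inequality, these messages have expected total length $\Omega(tk)$. Here $\bar n=4N+1$. ■

## VI. Summary

When robots have independent types with known distributions, decentralization costs almost no payoff in MR-GAP. Logarithmically many rounds and a polylogarithmic average number of bids per task give a $1-\varepsilon$ fraction of the expected optimum, provided that local computation is unrestricted. Near-linear communication cannot achieve this for correlated robots or in a single round. The optimal number of rounds, and whether a constant average number of bids per task suffices, remain open.
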